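# Least Minimal Sufficient Statistics

Claude

*Autonomous unpublished manuscript*

**Abstract**

Vereshchagin showed that a strong minimal sufficient statistic has the expected structure function and can be obtained from every other minimal sufficient statistic by a short total program. We ask whether it has to be strong to have these properties. For the first property it does. The second extends to many strings that have no strong minimal sufficient statistic. For a string of length $n$, it is enough that a short total program lists $2^{o(n\log n)}$ candidates, one of which is a clearly minimal sufficient statistic. With $2^{o(n^2/\log n)}$ candidates, the minimal sufficient statistics still have a common lower bound. Both thresholds are sharp.

## 1 Introduction

Fix a binary string $x$ of length $n$. A finite set $A\ni x$ is a *sufficient statistic* for $x$ if
$$C(A)+\log|A|\approx C(x),$$
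where $C$ is Kolmogorov complexity. It is a *minimal sufficient statistic* (MSS) if, in addition, $C(A)$ is as small as possible [5]. One would like to regard an MSS as $x$ with its noise removed. However, Vereshchagin [12] showed that two MSS for the same string may have very different structure functions. He proposed to keep only *strong* statistics, those obtained from $x$ by a short total program, and proved two facts about them [12, Theorems 7 and 12].

(I) The structure function of a strong sufficient statistic is that of $x$, shifted by the amount of removed noise.

(II) A strong MSS is a *least* one: a short total program obtains it from any other MSS.

Later he found *strange* strings, which have no strong MSS [13]. Can such a string still have an MSS with property (I) or (II)?

For (I) the answer is no. A statistic that satisfies (I) with error $\varepsilon$ is obtained from $x$ by a total program of length $O(\sqrt{n\varepsilon})$, and this bound is tight (Theorems 2 and 3).

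For (II) the answer is yes. Say that $A$ has *ambiguity* at most $D$ if a short total program maps $x$ to a list of at most $2^D$ sets that includes $A$. Strong statistics have $D\approx0$. Every Hamming ball or subcube has $D=O(n)$, and every affine subspace has $D=O(n^2)$. Suppose that $x$ has an MSS of ambiguity $D$, defined with logarithmic precision. There are two thresholds.

- If $D=o(n\log n)$, and the MSS is minimal by a margin $n^{\Omega(1)}$, then at a suitable precision $x$ has a least MSS, with accuracy $o(n)$. This can fail for $D=O(n\log n)$ (Theorems 5 and 7).
- If $D=o(n^2/\log n)$, then all MSS for $x$ have a common lower bound, with accuracy $o(n)$. For $D=O(n^2/\log n)$ this can fail even for two MSS (Theorems 4 and 6).

The closest earlier result is the form of (II) in [13, Theorem 13]; see also [8, 14]. It assumes a strong MSS. Applied to an MSS of ambiguity $D$, it gives at best an error of order $D$, which is vacuous once $D$ is of order $n$. Our errors are of order $D/\log n$ and $\sqrt{D\log n}$, respectively. Common parts of families of strings have been studied for ordinary conditional complexity [4, 9, 10]. In that sense all MSS for $x$ are equivalent (Lemma 1), so the difficulty here comes from totality. The closest relative of Theorem 2 that we know is Bédard's chain rule for running-time profiles [2].

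## 2 Kolmogorov complexity

We use plain complexity and its standard properties, including symmetry of information [11]. We write $\log i$ for $\lceil\log_2 i\rceil$ and $p(y)$ for the output of program $p$ on input $y$. The programming language simulates any other one by means of a fixed prefix. Finite sets and other finite objects are identified with their codes.

A program is *total* if it halts on all inputs. The *total conditional complexity* $CT(u|v)$ is the least length of a total program mapping $v$ to $u$.

Let $\beta_k$ be the largest running time of a program of length at most $k$ that halts on the empty input. We use the following facts [11, 14].

- $C(\beta_k)=k+O(\log k)$.
- $\beta_k$ can be computed from $k$ and any upper bound on $\beta_k$.
- $\beta_k$ and the number of strings of complexity at most $k$ have complexity $O(\log k)$ given each other.

Throughout, $n$ is the length of $x$, and the precision parameters $\varepsilon,\eta,R$ are integers between $\log n$ and $n$. We assume that $n$ exceeds all constants chosen in the proofs. Thus these constants, too, can be specified in $O(\log n)$ bits.

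## 3 Minimal sufficient statistics

A *model* for $x$ is a finite set containing $x$. The *structure function* of $x$ is
$$g_x(j)=\min\{C(A)\mid x\in A,\ \log|A|\le j\}.$$
For a finite set $A$, the function $g_A$ is defined through the code of $A$. So a model for $A$ is a finite family of sets that includes $A$.

The *deficiency* of a model $A$ for $x$ is
$$\Delta(A)=C(A)+\log|A|-C(x).$$
The model is *$\varepsilon$-sufficient* if $\Delta(A)\le\varepsilon$. In that case
$$C(x|A)\ge\log|A|-O(\varepsilon).\tag{1}$$

Fix a large constant $c_0$, and let $\varepsilon\le R$. An $\varepsilon$-sufficient model $A$ is an *$(\varepsilon,R)$-MSS* if every model $S$ with $C(S)<C(A)-\varepsilon$ has $\Delta(S)>R+c_0\log n$. We call $R$ the *margin*. An *$\varepsilon$-MSS* is an $(\varepsilon,\varepsilon)$-MSS. This is essentially the definition in [8], with its two precision parameters made equal. An $(\varepsilon,R)$-MSS is also an $(\varepsilon',R')$-MSS whenever $\varepsilon\le\varepsilon'\le R'\le R$.

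**Lemma 1** ([15, 12]). *If $A$ is an $\varepsilon$-MSS and $k=O(n)$, then $C(A|\beta_k)$ and $C(\beta_k|A)$ are $O(\varepsilon+|C(A)-k|)$. Any two $\varepsilon$-MSS $A,B$ for $x$ satisfy*
$$|C(A)-C(B)|\le\varepsilon,\qquad \log|B|\le\log|A|+O(\varepsilon),\qquad C(B|A)=O(\varepsilon).$$

The first claim is [12, Corollary 11], and it determines the choice of $c_0$; see also [8, Lemma 18]. The first two inequalities follow from the definition. The third follows from the first claim with $k=C(A)$.

We add two definitions.

A model $A$ has *$\varepsilon$-ambiguity at most $D$* if some total program of length at most $\varepsilon$ maps $x$ to a family of at most $2^D$ sets that includes $A$.

A model $E$ for $x$ is *$\delta$-below* a model $B$ for $x$ if
$$CT(E|B)\le\delta\quad\text{and}\quad\log|E|\le\log|B|+\delta.$$
If $B$ is an $\varepsilon$-MSS, then such an $E$ is as simple and as sufficient as $B$, up to $O(\delta+\log n)$. Moreover, $g_E(j)\le g_B(j)+O(\delta)$ for all $j$, since we can apply the total program to every member of a model for $B$. So a model below all MSS also has the lowest structure function.

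## 4 The structure function of a statistic

Property (I) says that $g_A(j)\approx g_x(j+\log|A|)$. One half holds for every model:
$$g_x(j+m)\le g_A(j)+O(\log (m+2)),\qquad m=\log|A|.\tag{2}$$
Indeed, given a family containing $A$, take the union of its members of size at most $2^m$. The other half forces $A$ to be strong.

**Theorem 2.** *Let $A$ be a model for $x$ such that $g_A(j)\le g_x(j+\log|A|)+\varepsilon$ for all $j$. Then $CT(A|x)=O(\sqrt{n\varepsilon})$.*

*Proof.* Let $m=\log|A|$. If $m\ge n$, the case $j=0$ gives $C(A)=O(\varepsilon)$ and we are done. Otherwise we define numbers $j_0\ge j_1\ge\dots\ge0$, starting with $j_0=n-m$. Write $i_t=g_x(j_t+m)$, so that $i_0=O(\log n)$.

By assumption, $A$ belongs to a family of at most $2^{j_t}$ sets whose complexity is at most $i_t+\varepsilon$. Discard its members of size greater than $2^m$. Let $x$ belong to at least $2^{d_t}$ and fewer than $2^{d_t+1}$ of the remaining ones. A total program can find $A$ from $x$, the family, and the index of $A$ among those members. Hence
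$$CT(A|x)\le i_t+d_t+O(\varepsilon).$$
The strings covered at least $2^{d_t}$ times form a model for $x$ of size at most $2^{j_t+m-d_t}$ and complexity at most $i_t+O(\varepsilon)$. (This counting step is standard [14, 15].) So, letting $j_{t+1}=j_t-d_t\geq 0$, we have $i_{t+1}\le i_t+O(\varepsilon)$.

The sum of all $d_t$ is at most $n$. Therefore some $t<\lceil\sqrt{n/\varepsilon}\rceil$ has $d_t\le\sqrt{n\varepsilon}$. For this $t$ we also have $i_t=O(\sqrt{n\varepsilon})$. □

The square root cannot be avoided, even if we may replace $A$ by another model with similar parameters.

**Theorem 3.** *There is a constant $c$ with the following property. Let $c\log n\le\varepsilon\le n/c$ and $\delta=\sqrt{n\varepsilon}/c$. Then some string $x$ of length $n$ has an $\varepsilon$-MSS $A$ with*
$$|g_A(j)-g_x(j+\log|A|)|\le\varepsilon\quad\text{for all }j,$$
*although $CT(E|x)>\delta$ for every model $E$ with $C(E)\le C(A)+\delta$ and $\log|E|\le\log|A|+\delta$.*

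The proof is in Section 6.

## 5 Least statistics and common lower bounds

We now turn to property (II). Our two main results follow.

**Theorem 4** (common lower bound). *If $x$ has an $\varepsilon$-MSS of $\varepsilon$-ambiguity at most $D$, then some model for $x$ is $O(\varepsilon+\sqrt{D\varepsilon})$-below every $\varepsilon$-MSS for $x$.*

This model has the parameters of an MSS only up to the stated error, so it need not itself be an $\varepsilon$-MSS. To get a least element of the class itself, we allow the precision to be chosen from an interval.

**Theorem 5** (least MSS). *Let $R\ge2\varepsilon$. If $x$ has an $(\varepsilon,R)$-MSS of $\varepsilon$-ambiguity at most $D$, then for some $\eta\in[\varepsilon,R]$ there is an $\eta$-MSS that is*
$$O\Bigl(\eta+\frac{D}{\log(R/\varepsilon)}\Bigr)\text{-below}$$
*every $\eta$-MSS for $x$.*

Such a statistic is unique in the sense of [12]: any two are obtained from each other by total programs of the stated length. For example, take $\varepsilon=O(\log n)$ and $R\approx\sqrt n$. If some Hamming ball is an $(\varepsilon,R)$-MSS for $x$, then $x$ has a least MSS with accuracy $O(n/\log n)$.

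The dependence on $D$ is optimal in both theorems, as we prove in Section 6.

**Theorem 6.** *There is a constant $c$ with the following property. Let $\varepsilon\ge c\log n$ and $c\varepsilon\le D\le n^2/\varepsilon$. Then some string of length $n$ has two $\varepsilon$-MSS, each of $\varepsilon$-ambiguity at most $D$, such that no model is $\sqrt{D\varepsilon}/c$-below both.*

**Theorem 7.** *There is a constant $c$ with the following property. Let $\varepsilon\ge c\log n$, $R\ge2\varepsilon$ and $cR\le D/\log(R/\varepsilon)\le n$. Put $\delta=D/(c\log(R/\varepsilon))$. Then some string of length $n$ has an $(\varepsilon,R)$-MSS of $\varepsilon$-ambiguity at most $D$, but for no $\eta\in[\varepsilon,R]$ does it have an $\eta$-MSS that is $\delta$-below every $\eta$-MSS.*

The idea behind Theorems 4 and 5 is to thin out the candidates repeatedly, until none are left. Consider the last round in which a candidate $E\ni x$ that is simple given the MSS survives. Given another MSS $B$, cover it greedily by the survivors of the next round. The string $x$ must stay uncovered, so $E$ contains a large piece of the uncovered part of $B$. The thinning is arranged so that few candidates can do this.

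We first describe one round. The use of a random subfamily as a cover is in the spirit of [16], and the sampling step is the usual one from the theory of $\varepsilon$-nets [6].

Let $\mathcal G$ be a finite family in which each member $S$ is assigned a non-empty set $S^\circ\subseteq\{0,1\}^n$. The *multiplicity* of $\mathcal G$ is the maximum, over strings $y$, of the number of members with $y\in S^\circ$. Given positive integers $Q,K$ and a set $U$, call $S$ *light* in $U$ if $|S^\circ\cap U|<Q/K$, and *heavy* in $U$ if $|S^\circ\cap U|\ge12Q/K$.

**Lemma 8.** *Let $f,s$ be natural numbers, let $\mathcal G$ have multiplicity at most $2^f$, and put $h=n+f+2$. For all $Q,K$ there is $\mathcal G'\subseteq\mathcal G$ such that:*

(a) *the multiplicity of $\mathcal G'$ is at most $2^{f-s}$;*

(b) *if $U\subseteq\{0,1\}^n$, $|U|\le Q$, and all members of $\mathcal G'$ are light in $U$, then fewer than $M=6\cdot2^sKh^2$ members of $\mathcal G$ are heavy in $U$.*

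*Proof.* By counting, at most $2^fK/12$ members are heavy in a set of size at most $Q$. So if $2^{f-s}<h$, the empty family will do. Assume that $2^{f-s}\ge h$.

We use two Chernoff bounds for a sum $Z$ of independent indicators with mean $\mu$. We have $\Pr[Z\ge a]\le2^{-a}$ for $a\ge6\mu$, and $\Pr[Z\le\mu/2]\le\exp(-\mu/8)$.

*Replacing $U$ by a sample:* A *sample* $\sigma$ is a sequence of $hK$ terms, each an $n$-bit string or a blank. Let $\mathcal H_\sigma$ consist of those $S\in\mathcal G$ for which at least $6h$ terms lie in $S^\circ$. We claim that for each $U$ with $|U|\le Q$, some $\mathcal H_\sigma$ contains all heavy members and no light ones.

Choose the terms independently, giving each element of $U$ probability $1/Q$ and the blank the remaining probability. The expected number of terms in $S^\circ$ is less than $h$ for a light $S$ and at least $12h$ for a heavy $S$. So each such $S$ is misclassified with probability at most $2^{-h}$. Since $|\mathcal G|\le2^{n+f}<2^h$, the claim follows.

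*Choosing $\mathcal G'$:* Keep each member independently with probability $2^{-s}/6$. Then (a) fails with probability at most $2^n2^{-h}\le1/4$. A given family $\mathcal H_\sigma$ with at least $M$ members is missed with probability at most $2^{-Kh^2}$. The number of samples is at most $2^{(n+1)hK}\le2^{Kh^2-2}$. Hence some $\mathcal G'$ satisfies (a) and meets every $\mathcal H_\sigma$ with at least $M$ members.

Now let $U$ be as in (b), and take $\sigma$ from the claim. Then $\mathcal G'$ misses $\mathcal H_\sigma$, so $|\mathcal H_\sigma|<M$. All heavy members belong to $\mathcal H_\sigma$. □

Call a model $B$ for $x$ an *$e$-version* of $A$ if $C(B|A)\le e$ and $\log|B|\le\log|A|+e$.

**Lemma 9.** *There is a constant $c$ with the following property. Let $A$ be an $\varepsilon$-sufficient model of $\varepsilon$-ambiguity at most $D\le n^2$. Let $\lambda,T\le n$ and $e_0\ge\varepsilon$ be positive integers. Put*
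$$e_t=\lambda^te_0,\qquad a_t=\varepsilon+c(e_0+\dots+e_{t-1}),$$
*and assume that $e_{T-1}\le n^2$. Then there are $t<T$ and a model $E$ for $x$ with $\log|E|\le\log|A|$ and $C(E|A)\le a_t$ such that*
$$CT(E|B)\le D/T+a_{t+1}\quad\text{for every $e_t$-version $B$ of $A$.}$$
*If $t=0$, we may take $E=A$.*

*Proof.* Let $c$ be a large even number. The constants in the $O$-terms of this proof do not depend on $c$. Let $m=\log|A|=O(n)$, and let $p$ be the total program witnessing the ambiguity bound.

*Constructing the families:* For $y\in\{0,1\}^n$ put
$$\mathcal F(y)=\{S\in p(y)\mid y\in S,\ |S|\le2^m\}$$
if $p(y)$ has at most $2^D$ members, and $\mathcal F(y)=\emptyset$ otherwise. Let $\mathcal G_0=\bigcup_y\mathcal F(y)$ and $S^\circ=\{y\mid S\in\mathcal F(y)\}\subseteq S$. The multiplicity of $\mathcal G_0$ is at most $2^D$, and $x\in A^\circ$. Put
$$s=\lfloor D/T\rfloor+1,\qquad Q_t=2^{m+e_t},\qquad K_t=2^{a_t+ce_t/2}.$$
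Let $\mathcal G_{t+1}$ be the first subfamily of $\mathcal G_t$ that satisfies Lemma 8 with parameters $f=D-ts$, $s$, $Q_t$, $K_t$. Once $D-ts<0$, the family $\mathcal G_t$ is empty, and we let all later families be empty. In particular, $\mathcal G_T=\emptyset$.

The conditions of Lemma 8 are decidable. So all these families, with the sets $S^\circ$, can be computed from $p$ and $O(\log n)$ further bits.

*Choosing $E$:* Let $t$ be the largest index for which some $E\in\mathcal G_t$ satisfies
$$x\in E^\circ\quad\text{and}\quad C(E|A)\le a_t.$$
Fix such an $E$. The index $0$ qualifies, with $E=A$, and the index $T$ does not.

*Covering $B$:* Let $B$ be an $e_t$-version of $A$. Lightness and heaviness now refer to $Q_t,K_t$. Start with $U=B\cap\{0,1\}^n$, so that $|U|\le Q_t$. As long as some $S\in\mathcal G_{t+1}$ is not light in $U$, select the first such $S$ and remove $S^\circ$ from $U$. The process stops after at most $K_t$ steps. From now on, $U$ denotes what is left.

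*Proving that $x\in U$:* Given $A$, a selected set $S$ is specified by a program for $B$, a description of the families, and the number of the step. Hence
$$C(S|A)\le\log K_t+O(e_t)=a_t+ce_t/2+O(e_t)\le a_{t+1}.$$
By the maximality of $t$, we have $x\notin S^\circ$. So $x$ is never removed.

*Proving that $E$ is heavy in $U$:* Given $A$, we can specify $x$ by programs for $E$ and $B$, a description of the families, and its index in $E^\circ\cap U$. By (1),
$$m-O(\varepsilon)\le C(x|A)\le a_t+\log|E^\circ\cap U|+O(e_t).$$
As $c$ is large, this gives
$$|E^\circ\cap U|\ge2^{m-a_t-O(e_t)}\ge12\cdot2^{m+e_t-a_t-ce_t/2}=12Q_t/K_t.$$

*Finding $E$ from $B$:* All members of $\mathcal G_{t+1}$ are light in $U$. By Lemma 8, at most $2^sK_tn^{O(1)}$ members of $\mathcal G_t$ are heavy in $U$. Consider the program that computes the families, runs the covering process on its input, and outputs the heavy member with a given index. If there is no such member, it outputs $\emptyset$. This program is total. Therefore
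$$CT(E|B)\le s+\log K_t+O(\varepsilon)\le D/T+a_{t+1}.\qquad\square$$

*Proof of Theorems 4 and 5.* Let $A$ be the given MSS. If $D>n^2$, both theorems hold with $E=A$ and $\eta=\varepsilon$, because $CT(A|B)\le C(A)+O(1)=O(n)$. So assume that $D\le n^2$.

By Lemma 1 there is a constant $c'$ such that, for every $\eta$, any two $\eta$-MSS are $c'\eta$-versions of each other. We apply Lemma 9 with $e_0=c'\varepsilon$.

For Theorem 4, take $\lambda=1$ and $T=\max\{1,\lceil\sqrt{D/\varepsilon}\rceil\}$. Every $\varepsilon$-MSS $B$ is an $e_t$-version of $A$. Hence
$$CT(E|B)\le D/T+O(T\varepsilon)=O(\varepsilon+\sqrt{D\varepsilon}).$$
Also $\log|E|\le\log|A|\le\log|B|+c'\varepsilon$.

For Theorem 5, let $\lambda$ be a large constant and let $T$ be the largest integer with $\lambda^{T-1}\varepsilon\le R$. Then $T=\Omega(\log(R/\varepsilon))$. Take $t,E$ from Lemma 9 and put $\eta=\lambda^t\varepsilon$. Since $A$ is an $\eta$-MSS, every $\eta$-MSS $B$ is an $e_t$-version of $A$. Hence $CT(E|B)\le D/T+O(\eta)$ and $\log|E|\le\log|B|+c'\eta$.

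It remains to check that $E$ is an $\eta$-MSS. For $t=0$ we have $E=A$. For $t\ge1$, both $\varepsilon$ and $a_t$ are $O(\eta/\lambda)$. So for large $\lambda$ we have $\varepsilon\le\eta/2$ and $C(E)\le C(A)+\eta/2$. It follows that $\Delta(E)\le\eta$. A model of complexity less than $C(E)-\eta$ has complexity less than $C(A)-\varepsilon$, so its deficiency exceeds $R+c_0\log n\ge\eta+c_0\log n$. □

## 6 Strings for which the bounds are attained

All three constructions follow one scheme. We choose a set that is simple given $\beta_k$ but looks random to short total programs, and let $x$ be a typical element of it. The link between models and running times used here is well known [1, 14].

Fix integers $r,e$ such that $2r\le n$, $e\ge\log n$, and $r/e$ exceeds a sufficiently large constant. Let $k=\lfloor r/2\rfloor$ and $\beta=\beta_k$. Call a finite object *known* if its complexity given $\beta$ is $O(e)$. The constant will be absolute in every use.

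Fix a known string $w$ of length $n-2r$. Unless stated otherwise, $w$ consists of zeros. The $n$-bit strings with prefix $w$ are called *points*. A point is *shallow* if some program of length less than $7r/4$ outputs it within $\beta$ steps.

**Lemma 10.** *There is a constant $c_1\ge2$ with the following property. Let $Y$ be a known set of points with $2^{r-e}\le|Y|\le2^r$, of which at most $2^{r-e-1}$ are shallow. Then there is $x\in Y$ such that:*

(a) *$C(x|\beta)\ge r-e-1$ and $C(x)=k+r+O(e)$;*

(b) *if $c_1e\le\eta\le r/6$ and $S$ is a known model for $x$ with $\log|S|\le r+\eta/2$, then $C(S)=k+O(e)$ and $S$ is an $(\eta,\lfloor r/6\rfloor)$-MSS;*

(c) *if $c_1e\le\eta\le r/20$ and $E$ is a model for $x$ with $C(E)\le k+\eta$ and $\log|E|\le r+\eta$, then $|E\cap Y|\ge2^{r-2\eta}$.*

*Proof.* By counting, $Y$ has a non-shallow point $x$ with $C(x|\beta)\ge r-e-1$. As $Y$ is known, $C(x)\le k+r+O(e)$. We claim that
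$$C(E)=k+C(E|\beta)+O(\log n)\quad\text{for every model $E$ with }\Delta(E)\le r/5.\tag{3}$$
From $E$ and $C(E)$ we can find a shortest program for $E$, and then a two-part program for each element of $E$. These programs have length at most $C(x)+r/5+O(\log n)<7r/4$. The one for $x$ therefore runs for more than $\beta$ steps. Running them all gives an upper bound on $\beta$. Thus $C(\beta|E)=O(\log n)$, and (3) follows by symmetry of information.

Applying (3) to $E=\{x\}$ completes the proof of (a).

In (b) we have $C(S)\le k+O(e)$, so $\Delta(S)\le\eta/2+O(e)\le\eta$. By (3), all models of deficiency at most $r/5$, including $S$, have complexity at least $k-O(\log n)$. For large $c_1$ this is at least $C(S)-\eta$. Since $r/5\ge r/6+c_0\log n$, (b) follows.

In (c) we have $\Delta(E)\le2\eta+O(e)\le r/5$. So (3) gives $C(E|\beta)\le\eta+O(\log n)$, and
$$r-e-1\le C(x|\beta)\le\eta+\log|E\cap Y|+O(e).$$
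For large $c_1$ this implies (c). □

Call a program *fast* if it halts within $\beta$ steps on every $n$-bit string and on every subset of $\{0,1\}^n$. This is decidable given $\beta$ and $n$. Every total program of length at most $r/4$ is fast. Indeed, its maximal running time on these inputs has complexity at most $r/4+O(\log n)$, whereas every number exceeding $\beta$ has complexity at least $k-O(\log n)$.

In each construction we will have sets
$$A_\theta=\{wuf_\theta(u)\mid u\in\{0,1\}^r\},$$
where the parameter $\theta$ is random and $f_\theta(u)$ is uniform in $\{0,1\}^r$ for every $u\ne0$. The expected number of shallow points in $A_\theta$ is at most $1+2^{3r/4+1}$. So the probability that there are more than $2^{r-e-1}$ of them is less than $1/2$.

We will also define a known set of *bad* parameters, of probability less than $1/2$. The first parameter that avoids both events is then known. We call it the *chosen* parameter.

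### 6.1 A point on a line

Identify $\{0,1\}^r$ with the field of $2^r$ elements. A *line over $w'$* is a set
$$\{w'u(\alpha u+\gamma)\mid u\in\{0,1\}^r\},$$
where $w'$ has length $n-2r$ and $\alpha,\gamma$ are field elements. (Incident points and lines were used by Muchnik in the study of common information [9].)

**Lemma 11.** *There are a known line $A$ over $w$ and a point $x\in A$ that satisfy Lemma 10 with $Y=A$ and have the following property. For all $\eta$ and $E$ as in Lemma 10(c),*
$$CT(A|E)\le3\eta+O(\log n)\quad\text{and}\quad CT(E|x)>r/40.$$

*Proof.* Let $\theta=(\alpha,\gamma)$ and $f_\theta(u)=\alpha u+\gamma$. Call $\theta$ bad if some fast program of length at most $r/4$ maps at least $2^{r/2}$ points to $A_\theta$. Each program accounts for at most $2^{3r/2}$ of the $2^{2r}$ parameters, so fewer than half are bad. Let $A=A_\theta$ for the chosen $\theta$, and take $x$ from Lemma 10.

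Suppose that a total program of length at most $r/5$ maps $x$ to $A$. It is fast, so it maps fewer than $2^{r/2}$ points to $A$. Then $C(x|\beta)\le r/5+r/2+O(e)$, contrary to Lemma 10(a). Thus $CT(A|x)>r/5$.

By Lemma 10(c), $|E\cap A|\ge2^{r-2\eta}$. Two distinct lines, over any prefixes, share at most one string. If $2^{3\eta+1}$ lines each had at least $2^{r-2\eta}$ elements in $E$, we would get
$$|E|\ge2^{r+\eta+1}-2^{6\eta+1}>2^{r+\eta}.$$
So there are fewer such lines, and a total program finds $A$ from $E$ by its index among them. This proves the first inequality. Composing total programs, we obtain
$$CT(E|x)\ge r/5-3\eta-O(\log n)>r/40.\qquad\square$$

For $r=\lfloor n/2\rfloor$ and $e=\log n$, the lemma gives a strange string to which Theorems 4 and 5 apply. Its MSS $A$ has ambiguity at most $n/2$, since $2^r$ lines pass through $x$. In this example $A$ is even least with logarithmic accuracy.

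*Proof of Theorem 3.* We choose a prefix $w$ whose structure function is so flat that it hides the difference between the line and the point.

Let $e=\lfloor\varepsilon/c_2\rfloor$, $r=\lfloor\sqrt{ne}\rfloor$ and $N=n-2r$. Here $c_2$ is a large constant and $c$ is much larger. Then $e\geq\log n$, $N\ge n/2$ and $c_1e\le\varepsilon\le r/6$.

We use the following result of [15], in the form given in [12, Theorem 2]. Suppose that $g:\{0,\dots,N\}\to\mathbb N$ decreases from $k$ to $0$ in steps of $0$ or $1$. Then some string of length $N$ has complexity $k$ and structure function $g$, both up to $O(\log N+C(g))$.

Taking $g(j)=\lceil k(1-j/N)\rceil$, we obtain $w$ with
$$g_w(j)=k\max\{0,1-j/N\}+O(\log n).$$
Since $3rk/N\le3e$, we have
$$g_w(j)\le g_w(j+3r)+O(e)\quad\text{for all }j.\tag{4}$$

*Proving that $w$ is known:* A model for $w$ of deficiency at most $r$ has log-cardinality at most $3r$. By (4), its complexity is at least $k-O(e)$. So $\{w\}$ is an $O(e)$-MSS for $w$, and Lemma 1 gives $C(w|\beta)=O(e)$.

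Now take $A$ and $x$ from Lemma 11 for this $w$. By Lemma 10(b), $A$ is an $\varepsilon$-MSS. For large $c$ we have $\delta\le r/40$, so the claim about $E$ follows from Lemma 11 with $\eta=\lfloor r/20\rfloor$.

*Comparing the structure functions:* Let $j\ge2r$. Taking all lines over all $N$-bit strings in a model for $w$ gives $g_A(j)\le g_w(j-2r)+O(\log n)$. For $j<2r$ we have $g_A(j)\le C(A)+O(1)\le g_w(0)+O(e)$. In both cases (4) yields
$$g_A(j)\le g_w(j+r)+O(e)\le g_x(j+r)+O(e).$$
The last step holds because the $N$-bit prefixes of the strings in a model for $x$ form a model for $w$. The reverse inequality is (2). For large $c_2$, both errors are at most $\varepsilon$. □

### 6.2 Two subspaces without a common lower bound

*Proof of Theorem 6.* Our plan is to place $x$ on the graphs of two linear maps whose difference has rank at most one. A good model for $x$ carries much information about the first map. However, total programs that each see only one of the maps can agree on very little.

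Put $e=\lfloor\varepsilon/c_1\rfloor$, $b=\lfloor\sqrt{D/\varepsilon}\rfloor$ and $r=be$. For large $c$, the number $b$ is large, $e\ge\log n$, $2r\le n$ and $\varepsilon\le r/6$. Also $r=\Theta(\sqrt{D\varepsilon})$, with constants independent of $c$. Let $\delta=\lfloor r/40\rfloor$ and $\eta=2\delta$. It suffices to exclude a model that is $\delta$-below both statistics.

Let $F$ be the field of $q=2^e$ elements, and identify $\{0,1\}^r$ with $F^b$. The parameter is a uniformly random triple $(\theta,v,z)$, where $\theta$ is a $b\times b$ matrix and $v,z\in F^b$. Put
$$f_\theta(u)=\theta u,\qquad\theta'=\theta+vz^{\mathsf T}.$$
The set $A_\theta\cap A_{\theta'}$ has at least $2^{r-e}$ points, since the two maps agree when $z^{\mathsf T}u=0$.

Say that a set $E$ *fits* $\theta$ if $|E|\le2^{r+\eta}$ and $|E\cap A_\theta|\ge2^{r-2\eta}$. Call the triple bad if, for some fast programs $p,p'$ of length at most $\delta$, the sets $p(A_\theta)$ and $p'(A_{\theta'})$ coincide and fit $\theta$.

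*Proving that a set fits few matrices:* Let $d=\lceil b/2\rceil$, and let $E$ have at most $2^{r+\eta}$ elements. Consider sequences of $d$ points of $E$ whose $u$-parts are linearly independent. There are at most $2^{(r+\eta)d}$ such sequences, and each lies in $A_\theta$ with probability $2^{-rd}$.

If $E$ fits $\theta$, then at least $2^{(r-2\eta-1)d}$ of them lie in $A_\theta$. Indeed, when we choose the points one by one, linear dependence excludes at most $q^{d-1}\le2^{r/2}$ points at each step. By Markov's inequality,
$$\Pr[E\text{ fits }\theta]\le2^{-(r-3\eta-1)d}\le2^{-2rb/5}.\tag{5}$$

*Proving that two programs rarely agree:* We use the familiar spectrum of rank-one perturbations (cf. [3]). Let $\psi$ be a non-trivial additive character of $F$. The characters of the additive group of matrices are $\chi_M(\theta)=\psi(\sum_{i,j}M_{ij}\theta_{ij})$. Averaging first over $v$, we get
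$$\mathbb E\,\chi_M(vz^{\mathsf T})=\Pr[Mz=0]=q^{-\operatorname{rank}M}.$$
At most $q^{2b\lfloor b/10\rfloor}\le2^{rb/5}$ matrices have rank at most $b/10$. For all other matrices, $q^{-\operatorname{rank}M}\le2^{-r/10}$.

Let $\mu$ be the uniform measure. For any sets $X,X'$ of matrices,
$$\begin{aligned}\Pr[\theta\in X,\ \theta'\in X']&=\sum_Mq^{-\operatorname{rank}M}\,\widehat{1_X}(M)\,\widehat{1_{X'}}(M)\\&\le2^{rb/5}\mu(X)\mu(X')+2^{-r/10}\sqrt{\mu(X)\mu(X')}.\end{aligned}\tag{6}$$
For small ranks we used $|\widehat{1_X}(M)|\le\mu(X)$. For large ranks we used the Cauchy–Schwarz inequality and Parseval's identity.

Fix $p,p'$ and put
$$X_E=\{\theta\mid p(A_\theta)=E,\ E\text{ fits }\theta\},\qquad X'_E=\{\theta'\mid p'(A_{\theta'})=E\}.$$
The sets $X_E$ are pairwise disjoint, and so are the sets $X'_E$. Summing (6) over $E$, with (5) and Cauchy–Schwarz, gives at most $2^{-rb/5}+2^{-r/10}$. There are at most $2^{r/20+2}$ pairs of programs. So a triple is bad with probability less than $1/2$.

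*Choosing $x$:* For the chosen triple, let $A=A_\theta$ and $B=A_{\theta'}$. Apply Lemma 10 to $Y=A\cap B$. By part (b), both $A$ and $B$ are $\varepsilon$-MSS for the resulting $x$. A program of length $O(\log n)\le\varepsilon$ lists all $2^{b^2e}\le2^D$ sets $A_\theta$, which gives the ambiguity bound.

Suppose that $E$ is $\delta$-below both $A$ and $B$. Then $C(E)\le k+\delta+O(e)\le k+\eta$ and $\log|E|\le r+\eta$. By part (c), $E$ fits $\theta$. The two total programs that produce $E$ are fast. So the chosen triple is bad, a contradiction. □

### 6.3 No least statistic at any precision

*Proof of Theorem 7.* Here $x$ will have 32 independent regularities of each order of magnitude. An $\eta$-MSS may ignore any one regularity of about $\eta/2$ bits, but it cannot ignore all 32.

Put $\Lambda=\log(R/\varepsilon)$, $r=\lfloor D/(130\Lambda)\rfloor$ and $e=\log n$. For large $c$ we have $40R\le r\le n/2$ and $\delta\le r/4096$.

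Split $r$ bit positions into blocks as follows. For each power of two $\ell\in(\varepsilon/4,R/2]$, take 32 blocks of length $\ell$, and let $I_\ell$ be the set of their indices. These blocks use fewer than $32R$ positions. One more block takes the rest. There are at most $2\Lambda$ values of $\ell$, so the number $J$ of blocks is at most $65\Lambda$.

The parameter is $\theta=(\theta_1,\dots,\theta_J)$, where $\theta_j=(\alpha_j,\gamma_j)$ is a pair of elements of the field of size $2^r$. The $j$th block of $f_\theta(u)$ is the prefix of $\alpha_ju+\gamma_j$ of the appropriate length. There are $2^{2rJ}\le2^D$ parameters.

Let $A^j_\theta\supseteq A_\theta$ be the set obtained by leaving the $j$th block arbitrary. It does not depend on $\theta_j$. For $j\in I_\ell$ it has $2^{r+\ell}$ elements.

Say that $E$ *$\ell$-fits* $\theta$ if $|E|\le2^{r+8\ell}$ and $|E\cap A_\theta|\ge2^{r-16\ell}$. Call $\theta$ bad if, for some $\ell$ and some fast programs $p_j$ ($j\in I_\ell$) of length at most $r/4096$, the 32 sets $p_j(A^j_\theta)$ coincide and $\ell$-fit $\theta$.

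To bound the probability of this event, fix $\ell$, the programs, and all $\theta_j$ with $j\notin I_\ell$. Let $\mu$ denote the uniform measure on the remaining 32 coordinates, or on any 31 of them.

*Proving that a set fits few parameters:* Let $|E|\le2^{r+8\ell}$. Each point lies in $A_\theta$ with probability at most $2^{-32\ell}$. The number $|E\cap A_\theta|$ is a sum of pairwise independent indicators, one for each $u$. So its mean and variance are at most $2^{r-24\ell}$. Since $\ell\le r/80$, Chebyshev's inequality gives
$$\Pr[E\ \ell\text{-fits }\theta]\le\frac{2^{r-24\ell}}{(2^{r-16\ell-1})^2}=2^{8\ell+2-r}\le2^{-r/2}.\tag{7}$$

*Proving that the programs rarely agree:* Let $Z_E$ be the set of tuples $(\theta_j)_{j\in I_\ell}$ for which all 32 programs output $E$ and $E$ $\ell$-fits $\theta$. Let $Z_E^j$ be its projection that omits $\theta_j$. For fixed $j$, the sets $Z^j_E$ are pairwise disjoint, because the other coordinates determine $p_j(A^j_\theta)$.

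The Loomis–Whitney inequality [7] says that $\mu(Z_E)^{31}\le\prod_j\mu(Z^j_E)$. Combining it with (7) and the inequality of arithmetic and geometric means, we get
$$\mu(Z_E)\le\Bigl(2^{-r/2}\prod_j\mu(Z_E^j)\Bigr)^{1/32}\le2^{-r/64}\cdot\frac1{32}\sum_j\mu(Z^j_E).$$
Hence $\sum_E\mu(Z_E)\le2^{-r/64}$. There are at most $2\Lambda\cdot2^{r/128+32}$ choices of $\ell$ and the programs, and $\Lambda\le\log r$. So $\theta$ is bad with probability less than $1/2$.

*Choosing $x$:* Apply Lemma 10 to $Y=A=A_\theta$ for the chosen $\theta$. By part (b), $A$ is a $(c_1e,\lfloor r/6\rfloor)$-MSS, and hence an $(\varepsilon,R)$-MSS. Its $\varepsilon$-ambiguity is at most $D$, since all sets $A_\theta$ can be listed by a program of length $O(\log n)$.

Let $\eta\in[\varepsilon,R]$, and let $\ell$ be the power of two in $(\eta/4,\eta/2]$. By part (b), all sets $A^j_\theta$ with $j\in I_\ell$ are $\eta$-MSS.

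Suppose that an $\eta$-MSS $E$ is $\delta$-below all of them. The minimality of $A$ and that of $E$ give
$$C(A)-c_1e\le C(E)\le C(A)+\eta.$$
As $c$ is large, it follows that $C(E)\le k+2\eta$ and
$$\log|E|\le C(x)+\eta-C(E)\le r+2\eta.$$
By part (c), applied with $2\eta$, we have $|E\cap A|\ge2^{r-4\eta}$. Since $\eta<4\ell$, the set $E$ $\ell$-fits $\theta$. The 32 total programs that produce $E$ are fast. So $\theta$ is bad, a contradiction. □

We end with a question. Theorem 4 gives a model whose structure function is below those of all $\varepsilon$-MSS, with an error that grows with the ambiguity. Theorem 6 shows that this growth is necessary for total programs, but it does not show this for structure functions.

**Question 1.** *Let $A$ be an $\varepsilon$-MSS for $x$, of arbitrary ambiguity. Is there a model $E$ for $x$ with $\log|E|\le\log|A|+O(\sqrt{n\varepsilon})$ such that $g_E(j)\le g_B(j)+O(\sqrt{n\varepsilon})$ for all $j$ and all $\varepsilon$-MSS $B$?*
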